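# Total Least Squares and the local minimizers of the correction of an infeasible system of linear inequalities: exact conditions, number and complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the smallest change of $[A,b]$, in the Frobenius norm, that makes an infeasible system $Ax\le b$ of $m$ inequalities in $n$ variables feasible. Amaral and Barahona described the local minimizers of this problem through the Total Least Squares (TLS) solution of the active constraints. That condition is necessary, but it can fail to be sufficient when an active constraint needs no correction. We give a necessary and sufficient condition valid for all data, and prove that the TLS condition alone describes exactly the limits of local minimizers of nearby systems. For $m\ge n+2$ and $\ell=\min(n,m-n-1)$, the largest possible number of strict local minimizers lies between $(m/2\ell)^\ell$ and $(em/\ell)^\ell$. For rational data, recognizing a local minimizer is coNP-complete and deciding whether one exists is $\Sigma_2^p$-complete. Finding one is NP-hard even if the infimum is attained and every local minimizer is global.

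## 1 Introduction

A linear model that turns out to be infeasible can often be repaired by changing its coefficients, and it is natural to ask for the smallest change. For equations and the Frobenius norm this is the TLS problem, which one singular value decomposition solves. For inequalities, one must also decide which constraints to correct.

Amaral and Barahona [AmBa05] connected the two problems. They proved that a local minimizer is a TLS solution for its active constraints, and stated a converse when the smallest singular value is simple. The proof of the converse works with the active constraints that are actually corrected. The other active constraints, which we call degenerate, turn out to matter. If they are included in the TLS problem, the condition is not sufficient. If they are left out, it is not necessary.

We close this gap. Our characterization assumes nothing about degeneracy or multiplicity, and adds to the TLS condition a kernel condition and the copositivity of one explicit matrix. It extends to fixed columns and to constraints that cannot be corrected, such as $x\ge0$, a case raised in [AmBa05]. We also identify the points that satisfy the TLS condition alone: they are the limits of local minimizers of nearby systems.

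We then determine how much work the connection with the TLS can save. For each fixed $\ell=\min(n,m-n-1)\ge1$, the largest number of strict local minimizers has exact order $m^\ell$, even without degeneracy. The added conditions cannot be replaced by a polynomial-time test unless P = NP. Deciding whether a local minimizer exists is complete for the second level of the polynomial hierarchy. The same proof raises the known NP-hardness of this existence question, for quadratic programs and for quartic polynomials, to $\Sigma_2^p$-hardness.

There is also a positive result. Suppose that the data are normalized and that we know a point whose cost is below the lower limit of the cost at infinity. Then a number of TLS computations polynomial in $m$ and $1/\eta$ gives either a correction of norm at most $\eta$, or an exact local minimizer of a system within distance $\eta$. For exponentially small $\eta$ this task is PLS-hard.

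Section 2 reviews earlier work. Sections 3 and 4 formulate the problem and the TLS condition. The results are proved in section 5, and section 6 lists what remains open.

## 2 Work on corrections and on local minimizers

Vatolin [Vato86] gave the first optimality conditions for the Frobenius correction, in terms of eigenvectors associated with submatrices. Amaral and Barahona [AmBa05] obtained the TLS description from the KKT conditions and showed that at least $n+1$ constraints are active. Much of the later work concerns the global optimum. Amaral, Júdice and Sherali [AmJS08] proposed a branch-and-bound method, and Amaral, Bomze and Júdice [AmBJ14] gave copositive formulations of fractional quadratic problems. Moosaei and Hladík [MoHl21] studied optimality conditions, bounds and attainment, and reduced the problem to a one-parameter search that is unimodal under additional assumptions. Barbarino, Gillis and Sossa [BaGS25] proved NP-hardness for the related problem of the least cone-constrained singular value.

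For quadratic programs, Majthay [Majt71] and Contesse [Cont80] proved the following. A point of a polyhedron is a local minimizer of a quadratic function if and only if the derivative is nonnegative in every feasible direction, and the Hessian form is nonnegative on the feasible directions with zero derivative. Cui, Chang, Hong and Pang [CCHP20] treated piecewise linear-quadratic programs. The role of copositivity in section 5.1 comes from this theory. Our contribution there is its explicit form in terms of the TLS.

Murty and Kabadi [MuKa87] proved that testing copositivity is coNP-complete and deduced that testing local optimality is hard. Ahmadi and Zhang [AhZh22] proved that it is NP-hard to find a local minimizer of a quadratic function on a polytope. They also proved that it is NP-hard to decide whether a quadratic program, or a quartic polynomial, has a local minimizer. We use their device of a Motzkin–Straus form [MoSt65] with a non-integer parameter. Finally, Schäffer and Yannakakis [ScYa91] proved that finding a locally maximal cut in a weighted graph is complete for PLS, the class of polynomial local search problems. Kontogiannis et al. [KPKM24] proved PLS-hardness for second-order stationary points of general smooth functions.

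## 3 Problem formulation

Let $A\in\mathbb R^{m\times n}$ with $m>n\ge1$, and let $Ax\le b$ be infeasible. The problem is

$$\inf\ \|[H,p]\|_F^2\quad\text{s.t.}\quad (A+H)x\le b-p. \tag{1}$$

We write $C=[A,-b]$, with rows $c_i^T$, and $y=(x^T,1)^T$. The submatrix with the rows in $S$ is $C_S$, and $\bar S$ is the complement of $S$. We write $(\cdot)^+$ for the componentwise positive part and $\dagger$ for the pseudoinverse. A symmetric matrix $W$ is *copositive* if $s^TWs\ge0$ for all $s\ge0$, and *strictly copositive* if equality then forces $s=0$.

We will often *eliminate* variables. Suppose that for each $u$ a problem in $(u,v)$ is convex in $v$, with a unique minimizer $v(u)$ that is continuous in $u$. Then its local minimizers are exactly the pairs $(u,v(u))$ in which $u$ is a local minimizer of the reduced function. One direction is immediate, and the other follows from convexity and continuity.

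For fixed $x$, the unique best correction in (1) is $[H,p]=-(Cy)^+y^T/\|y\|^2$. So, as in [AmBa05], we may study the local minimizers of the cost

$$f(x)=\frac{\|(Cy)^+\|^2}{\|y\|^2}. \tag{2}$$

At a point $x$, the *violated*, *degenerate* and *active* rows are, respectively,

$$V=\{i:c_i^Ty>0\},\qquad Z=\{i:c_i^Ty=0\},\qquad S=V\cup Z.$$

The lower limit of $f$ at infinity is $f_\infty=\min_{\|w\|=1}\|(Aw)^+\|^2$.

## 4 The Total Least Squares condition

For a set $U$ of rows, let $\tau(U)$ be the smallest eigenvalue of $C_U^TC_U$. It does not decrease when $U$ grows. A point $x$ is a TLS solution of $A_Ux=b_U$ when $y$ is an eigenvector for $\tau(U)$, and such a solution is unique when the eigenvalue is simple [GoLo80].

We say that $x$ satisfies the *TLS condition* if it is a TLS solution for its own active rows. Since $f(x)=\|C_Sy\|^2/\|y\|^2$, this means $f(x)=\tau(S)$.

**Example 4.1.** Consider

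$$x\le-2,\qquad -x\le-2,\qquad 3x\le0.$$

At $x=0$ all rows are active and $C^TC=\operatorname{diag}(11,8)$. So $0$ is the unique TLS solution, and the multipliers $(Cy)^+=(2,2,0)^T$ are nonnegative. The hypotheses of [AmBa05, Theorem 5.6], as stated, hold. However, $f(x)=(8+2x^2)/(1+x^2)<f(0)$ for $-2<x<0$.

**Example 4.2.** Add the row $-3x\le0$. Now $f(x)=(8+11x^2)/(1+x^2)$ near $0$, so $0$ is a strict local minimizer. It is not a TLS solution for the violated rows alone, because $\tau(V)=2<8$.

## 5 Local minimizers of the problem with inequalities

### 5.1 Characterization of local minimizers

We need a standard fact about Schur complements. For symmetric $G$ and $E$, the form $u^TGu+2t^TFu+t^TEt$ is nonnegative for all $u$ and all $t\ge0$ if and only if

$$G\succeq0,\qquad \ker G\subseteq\ker F,\qquad E-FG^\dagger F^T\text{ is copositive}. \tag{3}$$

The first condition follows by taking $t=0$. The second follows by taking for $t$ a coordinate vector and letting $u$ range over $\ker G$. Under these two conditions the form equals

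$$(u+G^\dagger F^Tt)^TG(u+G^\dagger F^Tt)+t^T(E-FG^\dagger F^T)t, \tag{4}$$

which proves the fact.

**Theorem 5.1.** *Let $x\in\mathbb R^n$, $\mu=f(x)$, and*

$$G=C_S^TC_S-\mu I,\qquad W=I-C_ZG^\dagger C_Z^T.$$

*Then $x$ is a local minimizer if and only if*

*(i) $x$ satisfies the TLS condition, that is, $G\succeq0$;*

*(ii) $\ker G\subseteq\ker C_Z$;*

*(iii) $W$ is copositive.*

*It is a strict local minimizer if and only if, in addition, $\tau(S)$ is simple and $W$ is strictly copositive. The conditions on $C_Z$ and $W$ are void when $Z$ is empty.*

Proof - By homogeneity, $x$ is a local minimizer if and only if $\|(Cz)^+\|^2-\mu\|z\|^2\ge0$ for all $z\in\mathbb R^{n+1}$ near $y$. Near $y$ this function equals

$$q(z)=\|C_Vz\|^2+\|(C_Zz)^+\|^2-\mu\|z\|^2.$$

Since $q(y)=0$ and $C_Zy=0$,

$$q(y+h)=2h^TGy+q(h)\quad\text{for all }h. \tag{5}$$

The function $q$ is positively homogeneous of degree two. So if $q\ge0$ near $y$, then $Gy=0$ and $q\ge0$ everywhere. Thus $x$ is a local minimizer exactly when $q\ge0$ on $\mathbb R^{n+1}$.

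From $(r^+)^2=\min_{s\ge0}(r+s)^2$ we obtain

$$q(h)=\min_{s\ge0}\Psi(h,s),\qquad \Psi(h,s)=h^TGh+2s^TC_Zh+\|s\|^2. \tag{6}$$

Now (3) gives (i)–(iii).

By (5), a local minimizer is strict exactly when all zeros of $q$ are multiples of $y$. By (4), these zeros are the vectors $h_0-G^\dagger C_Z^Ts$ with $h_0\in\ker G$, $s\ge0$ and $s^TWs=0$. If such an $s$ is nonzero, then $G^\dagger C_Z^Ts\ne0$, since otherwise $s^TWs=\|s\|^2$. This vector is orthogonal to $\ker G$, which contains $y$. So strictness holds exactly when $\ker G=\mathbb Ry$ and no such nonzero $s$ exists. $\diamondsuit$

In Example 4.1 we have $W=-2$. In Example 4.2 we have $W=\frac14\left[\begin{smallmatrix}1&3\\3&1\end{smallmatrix}\right]$, which is strictly copositive but indefinite.

Suppose now that $x$ must also satisfy constraints $By\le0$ that cannot be corrected, and that only some columns of $C$ may change. Let $D$ be the diagonal matrix with ones for those columns and zeros elsewhere. Where $y^TDy>0$, the cost is $f_D(x)=\|(Cy)^+\|^2/y^TDy$. This positivity is automatic if $b$ may change. Equations are covered as pairs of opposite inequalities, which have the same cost.

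**Theorem 5.2.** *Let $By\le0$ and $y^TDy>0$, and let $B_0$ consist of the rows of $B$ that vanish at $y$. Put $\mu=f_D(x)$, $G=C_S^TC_S-\mu D$ and $g=Gy$. For $x$ to be a local minimizer of the constrained problem, it is necessary that $g^Th\ge0$ whenever $B_0h\le0$.*

*Assume this, let the columns of $N$ be a basis of $\ker B_0$, and choose $R$ with*

$$\{h:B_0h\le0,\ g^Th=0\}=\{Nu+Rt:\ u\text{ free},\ t\ge0\}.$$

*Then $x$ is a local minimizer if and only if (3) holds with $N^TGN$ in place of $G$ and*

$$F=\begin{bmatrix}R^TGN\\ C_ZN\end{bmatrix},\qquad E=\begin{bmatrix}R^TGR&R^TC_Z^T\\ C_ZR&I\end{bmatrix}.$$

Proof - Define $q$ and $\Psi$ as before, with $z^TDz$ in place of $\|z\|^2$. Then $x$ is a local minimizer if and only if $y$ locally minimizes $q$ on the cone $B_0z\le0$. By elimination of $s$ in (6), this holds if and only if $(y,0)$ locally minimizes $\Psi$ subject to $B_0z\le0$ and $s\ge0$.

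The gradient of $\Psi$ at that point is $2(g,0)$. The theorem of Majthay and Contesse gives the condition on $g$, together with $\Psi(Nu+Rt,s)\ge0$ for all $u$ and all $t,s\ge0$. Apply (3). $\diamondsuit$

For the constraints $x\ge0$, one can take as columns of $R$ the coordinate vectors $e_j$, $j\le n$, with $x_j=g_j=0$. From here on we return to problem (2).

### 5.2 Relations with the TLS

We first show that a point which nearly satisfies the TLS condition is an exact local minimizer for nearby data. In this subsection only, $y$ is normalized to have length one. Note that the proof of Theorem 5.1 did not use infeasibility, so it applies to every perturbed system.

**Theorem 5.3.** *Let $\|C\|_2\le1$, $0<\epsilon<1/4$ and $\mu=f(x)$. Put*

$$\rho=\frac{\epsilon\sqrt\mu}{2\sqrt m},\qquad U=\{i:c_i^Ty\ge-\rho\}.$$

*If $\tau(U)\ge(1-\epsilon)^2\mu$, then $x$ is a strict local minimizer, with no degenerate row, for some $C'$ with $\|C'-C\|_F\le6\sqrt\epsilon$.*

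Proof - Put $\delta=\epsilon\sqrt\mu$, so that $0<\delta\le\epsilon$, and let $T=C_U+2\rho\mathbf 1y^T$. Then $\|T-C_U\|_F\le\delta$ and $Ty>0$. Let $\sigma=\|Ty\|$ and $\sigma_*=\min_{\|h\|=1}\|Th\|$. Since $(C_Uy)^+\le Ty\le(C_Uy)^++2\rho\mathbf 1$, and by the hypothesis on $\tau(U)$,

$$\sqrt\mu\le\sigma\le\sqrt\mu+\delta,\qquad \sigma_*\ge\sqrt\mu-2\delta.$$

With $u=Ty/\sigma$, write

$$T=\sigma uy^T+ug^T+T_0,\qquad g^Ty=0,\quad T_0y=0,\quad u^TT_0=0.$$

For $h\perp y$ we have $T_0h=T\bigl(h-(g^Th/\sigma)y\bigr)$, so $\|T_0h\|\ge\sigma_*\|h\|$.

The matrix $M=T^TT-\sigma_*^2I$ is positive semidefinite, and the component of $My$ orthogonal to $y$ is $\sigma g$. Hence

$$\sigma^2\|g\|^2\le\|M\|_2\,y^TMy\le(1+\delta)^2(\sigma^2-\sigma_*^2)\le\tfrac{25}{16}\cdot6\delta\sigma,$$

which gives $\|g\|\le3.1\sqrt\epsilon$.

Let $C'_U=(\sigma-4\delta)uy^T+T_0$, and keep the other rows of $C$. For $C'$, the rows violated at $x$ are those in $U$, and none is degenerate. Since $0<\sigma-4\delta<\sigma_*$, the point $x$ is their unique TLS solution, and Theorem 5.1 applies. Finally, $\|C'-C\|_F\le5\delta+\|g\|\le6\sqrt\epsilon$. $\diamondsuit$

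**Theorem 5.4.** *A point $x$ satisfies the TLS condition if and only if there are matrices $C^{(j)}\to C$ with local minimizers $x^{(j)}\to x$. In that case one can take $x^{(j)}=x$, strict and with no degenerate row.*

Proof - Scale so that $\|C\|_2\le1$. Under the TLS condition, $\tau(U)\ge\tau(S)=\mu$ for every $\epsilon$, and Theorem 5.3 gives the sequence.

Conversely, pass to a subsequence on which $x^{(j)}$ has a constant active set $U$. By continuity $U\subseteq S$. Passing to the limit in Theorem 5.1(i) gives $f(x)=\tau(U)\le\tau(S)\le f(x)$. $\diamondsuit$

When the hypothesis of Theorem 5.3 fails, the singular vector is a direction of negative curvature, and the usual descent argument applies.

**Theorem 5.5.** *Let $\|C\|_2\le1$ and $0<\eta<1$, and let $x_0$ be given with $f(x_0)<f_\infty$. With $O(m\eta^{-8})$ exact singular value decompositions one finds $x$ such that $f(x)\le f(x_0)$ and either $f(x)\le\eta^2$, or $x$ is a strict local minimizer for some $C'$ with $\|C'-C\|_F\le\eta$.*

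Proof - Take $\epsilon=\eta^2/36$. At the current point, stop if $\mu\le\eta^2$ or if Theorem 5.3 applies. Otherwise let $v$ be a unit eigenvector of $C_U^TC_U$ for $\tau(U)$, with its sign chosen so that $v^T(C^T(Cy)^+-\mu y)\le0$.

For $0\le t\le\rho$, the rows outside $U$ are negative at $y+tv$. Since $(r+h)^+\le|r^++h|$,

$$\|(C(y+tv))^+\|^2-\mu\|y+tv\|^2\le t^2(\tau(U)-\mu)\le-\epsilon\mu t^2.$$

As $\mu<f_\infty$, the last coordinate of $y+tv$ cannot vanish on this segment. So $y+\rho v$ defines a new point. Its cost is at most $\mu-\epsilon^3\mu^2/(8m)$, because $\|y+\rho v\|^2\le2$. Each step therefore increases $1/\mu$ by at least $\epsilon^3/(8m)$, and the method stops once $1/\mu\ge\eta^{-2}$. $\diamondsuit$

### 5.3 The number of local minimizers

**Theorem 5.6.** *Let $m\ge n+2$ and $\ell=\min(n,m-n-1)$.*

*(a) For every infeasible system, the set of local minimizers is a disjoint union of at most $\sum_{j=0}^{\ell}\binom mj\le(em/\ell)^\ell$ relatively open convex polyhedra, on each of which $f$ is constant.*

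*(b) Some infeasible system has at least $(m/2\ell)^\ell$ strict local minimizers with no degenerate row.*

Proof - (a) Let $S$ be the active set of a local minimizer. It determines $\mu=\tau(S)$ and $G$. Since $y\in\ker G$, condition (ii) gives

$$Z=\{i\in S:c_i\perp\ker G\}. \tag{7}$$

So $S$ also determines $V$ and $W$. By Theorem 5.1, the local minimizers with active set $S$ form the set

$$\{x:\ Gy=0,\ C_Vy>0,\ C_{\bar S}y<0\}. \tag{8}$$

Since $\tau(S)>0$, we have $|S|\ge n+1$. This leaves at most $\sum_{j\le m-n-1}\binom mj$ choices of $S$.

For the other bound, choose one point for each active set. For small $\eta>0$, each chosen point has $c_i^Ty+\eta>0$ on its active set and $c_i^Ty+\eta<0$ elsewhere. These points lie in different regions of an arrangement of at most $m$ hyperplanes in $\mathbb R^n$. There are at most $\sum_{j\le n}\binom mj$ such regions [Buck43].

(b) Suppose first that $\ell=m-n-1\le n$. Take a product of $\ell$ regular simplices centered at the origin, with dimensions at least $\lfloor n/\ell\rfloor$ that add up to $n$. This polytope has $m-1$ facets, written $\tilde Ax\le\mathbf 1$. It has at least $((n+1)/\ell)^\ell\ge(m/2\ell)^\ell$ vertices. Each vertex $v$ is a positive combination of the outer normals of its $n$ facets. If $A_v$ is the matrix of these rows, this says $A_v^{-T}v>0$.

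Add the row $0\le-\beta$, with $\beta>0$. Together with the rows at $v$ it gives the matrix

$$\begin{bmatrix}A_v&-\mathbf 1\\0&\beta\end{bmatrix}.$$

This matrix is nonsingular, while for $\beta=0$ its kernel is spanned by $(v^T,1)^T$. For small $\beta$ it therefore has a unique TLS solution $x$, of cost $\tau>0$, and $x\to v$ as $\beta\to0$. The eigenvalue equation gives $A_vx-\mathbf 1=\tau A_v^{-T}x>0$, and the other facet inequalities hold strictly. By Theorem 5.1, each vertex yields a different strict local minimizer.

Suppose next that $\ell=n$. Put $k=\lfloor(m-1)/2n\rfloor\ge1$, $\mu=k-\frac12$ and $t_i=i-k-\frac12$ for $1\le i\le2k$. Define

$$\psi(t)=\sum_{i\text{ odd}}\bigl((t_i-t)^+\bigr)^2+\sum_{i\text{ even}}\bigl((t-t_i)^+\bigr)^2-\mu t^2.$$

This function is even and continuously differentiable. On the intervals cut out by the $t_i$, its second derivative is alternately $1$ and $-1$, and it is $1$ on both unbounded intervals. Since $\psi'(0)=0$, the derivative vanishes at every integer in $[-k,k]$, and $\psi$ has period 2 on that interval. So $\psi$ attains its minimum $\psi_*$ exactly at the $k+1$ points $-k,-k+2,\dots,k$.

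Choose $s>0$ with $\mu-ns^2\psi_*>0$, and let $\beta$ be the square root of this number. For each variable take the rows $x_j\ge st_i$ ($i$ odd) and $x_j\le st_i$ ($i$ even). Add $0\le-\beta$, and fill up to $m$ rows with $0\le1$. Then

$$\|(Cy)^+\|^2-\mu\|y\|^2=s^2\sum_{j=1}^n\bigl(\psi(x_j/s)-\psi_*\bigr).$$

Hence $f$ has exactly $(k+1)^n\ge(m/2n)^n$ global minimizers. None has a degenerate row, because the $t_i$ are not integers. $\diamondsuit$

### 5.4 Complexity

The data are now rational. We use the following factorization. A rational symmetric matrix that is diagonally dominant with nonnegative diagonal can be written, in polynomial time, as $P^TP$ with $P$ rational. Indeed, it is a nonnegative combination of matrices $e_ie_i^T$ and $(e_i\pm e_j)(e_i\pm e_j)^T$. Each coefficient $a/d=ad/d^2$ is a short sum of rational squares, by the binary expansion of $ad$.

Two preliminary results are needed. The first realizes any quadratic form on the nonnegative orthant inside a correction problem.

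**Theorem 5.7.** *Given a rational symmetric matrix $Q$, one can compute in polynomial time positive rationals $\gamma,\theta$ and rational matrices $R,C$, with the first column of $R$ equal to $\mathbf 1$, such that $\phi(z)=\gamma\|z\|^2-\|(Rz)^+\|^2$ has the following properties.*

*(a) For all $(z,t)\neq0$ in $\mathbb R^n\times\mathbb R$, $\ \|(C(z,t))^+\|^2=\theta(\|z\|^2+t^2)+\phi(z)>0$.*

*(b) For $\nu\le0$, the local minimizers of $\phi(z)-\nu\|z\|^2$ are the points $R^Ts/(\gamma-\nu)$, where $s$ is a local minimizer of $s^T(Q-\nu I)s$ on $s\ge0$.*

*(c) In the system given by $C$, the point $x=0$ is the unique TLS solution for its active rows.*

Proof - For large $\gamma$, factor $\gamma I-Q-\mathbf 1\mathbf 1^T=R_1R_1^T$ and let $R=[\mathbf 1,R_1]$. Then $RR^T=\gamma I-Q$. For a large perfect square $\theta$, factor $(\theta+\gamma)I-R^TR=P^TP\succ0$. Let $C(z,t)$ have the components

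$$-Rz,\quad Pz,\quad -Pz,\quad \sqrt\theta\,t,\quad-\sqrt\theta\,t.$$

Then (a) follows from $\|(-Rz)^+\|^2=\|Rz\|^2-\|(Rz)^+\|^2$. At $x=0$ we have $G=\operatorname{diag}(\gamma I+P^TP,0)$, which gives (c).

For (b), put $\alpha=\gamma-\nu>0$ and consider, for $s\ge0$,

$$\alpha\|z\|^2-2s^TRz+\|s\|^2=\alpha\|z-R^Ts/\alpha\|^2+s^T(Q-\nu I)s/\alpha.$$

Eliminating $s$ leaves $\phi(z)-\nu\|z\|^2$, and eliminating $z$ leaves $s^T(Q-\nu I)s/\alpha$. $\diamondsuit$

The second is a variant of the device in [AhZh22].

**Theorem 5.8.** *Let $\Gamma$ be a graph with at most $N$ vertices and adjacency matrix $A_\Gamma$. Let $K\ge1$ be an integer, $\kappa=K-\frac12$, and*

$$Q_\Gamma=\kappa I+(N+1)A_\Gamma-\mathbf 1\mathbf 1^T.$$

*(a) For any $\nu$, the support of a nonzero local minimizer of $w^T(Q_\Gamma-\nu I)w$ on $w\ge0$ is an independent set of size $\kappa-\nu$.*

*(b) The following are equivalent: $w^TQ_\Gamma w$ has a local minimizer on $w\ge0$; $Q_\Gamma$ is copositive; $\Gamma$ has no independent set of size $K$.*

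Proof - (a) On the support $T$ of $w$, the principal submatrix of $Q_\Gamma-\nu I$ is positive semidefinite and annihilates $w_T$. So $(\kappa-\nu)\|w\|^2\le(\mathbf 1^Tw)^2\le N\|w\|^2$. If $T$ contained an edge $ij$, the form at $e_i-e_j$ would equal $2(\kappa-\nu)-2(N+1)<0$. Hence $T$ is independent and $(\kappa-\nu)w_T=(\mathbf 1^Tw)\mathbf 1$. Summing the components gives $|T|=\kappa-\nu$.

(b) Since $\kappa$ is not an integer, only $w=0$ can be a local minimizer, and it is one exactly when $Q_\Gamma$ is copositive. The indicator of an independent set of size $K$ gives the value $-K/2$. Conversely, suppose that $Q_\Gamma$ is not copositive, and let $\nu<0$ be the minimum of its form over nonnegative unit vectors. Applying (a) to a minimizing vector gives an independent set of size $\kappa-\nu>\kappa$. $\diamondsuit$

**Theorem 5.9.** *For infeasible rational systems:*

*(a) Deciding whether a given rational point is a local minimizer is coNP-complete, even if it is the unique TLS solution for its active rows.*

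*(b) Deciding whether a local minimizer exists is $\Sigma_2^p$-complete.*

*(c) Finding a point within distance 1 of a local minimizer is NP-hard, even for systems in which the infimum is attained and every local minimizer is global.*

Proof - *Membership in (a) and (b).* A symmetric $W$ fails to be copositive exactly when it has a nonsingular principal submatrix $W_T$ with $W_T^{-1}\mathbf 1<0$. For sufficiency take $s_T=-W_T^{-1}\mathbf 1$. For necessity take a minimizer $s$ of the form on the standard simplex, with minimal support $T$. Then $W_Ts_T=\lambda\mathbf 1$ with $\lambda<0$. A nonzero kernel vector of $W_T$ would be orthogonal to $\mathbf 1$, and moving along it would shrink the support at the same value. With Theorem 5.1, this puts (a) in coNP.

For (b), guess $S$ and compute $\mu=\tau(S)$, $G$, the set $Z$ of (7), $V=S\setminus Z$ and $W$. This is linear algebra over $\mathbb Q(\mu)$, with $\mu$ an eigenvalue of a rational matrix, and it takes polynomial time, sign tests included [BaPR06]. The set (8) is nonempty exactly when

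$$\{z:\ Gz=0,\ z_{n+1}\ge1,\ C_Vz\ge\mathbf 1,\ C_{\bar S}z\le-\mathbf 1\}$$

is nonempty. To certify this, guess also the equations of a minimal face, solve them and check the solution. It remains to check that, for all $T$, the submatrix $W_T$ is not a certificate of the kind above. This is a $\Sigma_2^p$ test.

*Hardness in (a).* The system of Theorem 5.7 has $f(x)=\theta+\phi(x)/(1+\|x\|^2)$. If $\phi(x)\ne0$, both $f$ and $\phi$ are strictly monotone along the ray through $x$. If $\phi(x)=0$, then $x$ is a local minimizer of either function exactly when $\phi\ge0$ near $x$. So $f$ and $\phi$ have the same local minimizers.

By the identity in the proof of Theorem 5.7, $\phi\ge0$ everywhere exactly when $Q$ is copositive. Thus $0$ is a local minimizer exactly when $Q$ is copositive, and (a) follows from [MuKa87].

*Hardness in (b).* By the above and Theorem 5.7(b), it suffices to prove hardness for the existence of a local minimizer of a quadratic form on the orthant. The following problem is $\Sigma_2^p$-complete [Stoc76, Wrat76]: given a 3-CNF formula $\Phi(u,v)$, is there an assignment $u$ for which $\Phi(u,\cdot)$ is unsatisfiable?

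Let $\Phi$ have $K$ clauses, and take $N=3K$. Let $\Gamma$ have a vertex $j$ for each occurrence $l_j$ of a literal. Join occurrences in the same clause, and join complementary $v$-literals. For an assignment $u$, obtain $\Gamma_u$ by deleting the false $u$-literals. Then $\Phi(u,\cdot)$ is satisfiable exactly when $\Gamma_u$ has an independent set of size $K$.

Take nonnegative variables $t$, $w_j$ for each vertex, and $\xi_l$ for each $u$-literal $l$. Consider the form $\Pi+\Lambda+w^TQ_\Gamma w$, where

$$\Pi=\sum_i\bigl[(\xi_{u_i}+\xi_{\bar u_i}-t)^2+\xi_{u_i}\xi_{\bar u_i}\bigr],\qquad \Lambda=\sum_{j:\ l_j\text{ a }u\text{-literal}}w_j\,\xi_{\bar l_j}.$$

Suppose that $\Phi(u,\cdot)$ is unsatisfiable, so that $Q_{\Gamma_u}$ is copositive. Take $t=1$, $w=0$, and for $\xi$ the indicator of the true literals. The form vanishes there. At nearby points, let $w''$ be the part of $w$ outside $\Gamma_u$. Then

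$$\Pi\ge0,\qquad\Lambda\ge\tfrac12\|w''\|_1,\qquad w^TQ_\Gamma w\ge-O(\|w\|)\,\|w''\|_1.$$

So the form is nonnegative nearby, and the point is a local minimizer.

Conversely, take any local minimizer. The derivative under scaling of $(t,\xi)$ vanishes, so $2\Pi+\Lambda=0$. Both terms are nonnegative, hence $\Pi=\Lambda=0$.

If $t>0$, then $\xi/t$ is the indicator of the true literals of an assignment $u$, and $w$ is supported on $\Gamma_u$. Varying $w$ on $\Gamma_u$ shows that it is a local minimizer for $Q_{\Gamma_u}$. By Theorem 5.8(b), $\Phi(u,\cdot)$ is unsatisfiable.

If $t=0$, then $\xi=0$ and $w$ is a local minimizer for $Q_\Gamma$. So neither $\Gamma$ nor any $\Gamma_u$ has an independent set of size $K$, and $\Phi(u,\cdot)$ is unsatisfiable for every $u$.

*Part (c).* Take a formula $\Phi$ with no $u$-variables, and apply Theorem 5.7 to $Q_\Gamma$. Let $(z,t)\neq0$ be a local minimizer of $F=\phi(z)/(\|z\|^2+t^2)$, with value $\nu$. It locally minimizes $\phi(z)-\nu\|z\|^2-\nu t^2$. Varying $t$ shows that $\nu\le0$, and that $t=0$ if $\nu<0$. By Theorems 5.7(b) and 5.8 there are two cases:

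- $\nu=0$. Then $z=0$ and $\Phi$ is unsatisfiable.
- $\nu<0$. Then $t=0$ and $z=R^Tw/(\gamma-\nu)$, where the support of $w$ is independent of size $\kappa-\nu$. No independent set has more than $K$ vertices, so $\nu=-\frac12$ and $\Phi$ is satisfiable. Moreover $z_1>0$.

The function $F$ has a global minimizer, and for a given $\Phi$ all its local minimizers have the same value. So all of them are global.

Now rotate the coordinates by $y_1=(4z_1-3t)/5$ and $y_{n+1}=(3z_1+4t)/5$, keeping the others. In these coordinates $C$ defines an infeasible rational system of cost $\theta+F$. Its local minimizers correspond to those of $F$ with $y_{n+1}>0$, and such points exist in both cases. They have $x_1=-3/4$ if $\Phi$ is unsatisfiable, and $x_1=4/3$ if it is satisfiable. These values differ by more than 2. $\diamondsuit$

The proof of (b) shows that the existence of a local minimizer is $\Sigma_2^p$-hard for quadratic forms on the orthant. Substituting squares for the variables gives the same for unconstrained quartic forms.

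Finally, the TLS condition is easy to check but hard to meet. The next theorem shows that the task of Theorem 5.5 cannot be done in time polynomial in the input size and $\log(1/\eta)$, unless every problem in PLS is solvable in polynomial time.

**Theorem 5.10.** *From a graph with nonnegative integer edge weights one can compute in polynomial time an infeasible rational system $C$ and a rational $\eta>0$, with $\eta^2<\inf f$ and $f(0)<f_\infty$, such that the following holds. If $x$ satisfies the TLS condition for some $C'$ with $\|C'-C\|_F\le\eta$, then the signs of $x$ define a locally maximal cut. In particular, finding a point that satisfies the TLS condition is PLS-hard.*

Proof - Let $\Omega$ be the $n\times n$ weight matrix, with zero diagonal. A sign vector $\sigma$ defines a locally maximal cut when $\sigma_j(\Omega\sigma)_j\le0$ for all $j$.

Choose an integer $\theta\ge2$ larger than every row sum of $\Omega$. Factor $(\theta-\frac14)I+\Omega=2P^TP$, where $P$ has $r$ rows, and write $\theta-2/r=\sum_l\beta_l^2$ with positive rationals $\beta_l$. For a large integer $L$, take $\eta=L^{-5}$ and the rows

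$$\pm Px\le-\tfrac1r\mathbf 1,\qquad 0\le-\beta_l,\qquad \pm Lx_j\le L^{-1}.$$

Put $s=L^{-2}$. Whenever $\|Px\|_\infty<1/r$,

$$f(x)=\theta+\frac{x^T(\Omega-\frac14I)x+L^2\sum_j\bigl((|x_j|-s)^+\bigr)^2}{1+\|x\|^2}. \tag{9}$$

Thus $f(0)=\theta<L^2\le f_\infty$. The first group of rows contributes at least $\|Px\|^2+1/r$ to the numerator in (2), and $P^TP\succeq\frac38I$. So $f\ge\min(\frac38,\frac1r)>\eta^2$. The constants implied below do not depend on $L$ and have polynomially many digits, so an $L$ with polynomially many digits is large enough.

Let $x$ satisfy the TLS condition for $C'$, with active set $S$ and cost $\mu=\theta+\nu$. Then $\mu$ is at most the squared norm of each column of $C'_S$. The last column gives $\nu\le O(L^{-2})$. Since $|\sqrt{f(x)}-\sqrt\mu|\le\eta$, we have $f(x)=O(1)$, and the last group of rows forces $\|x\|=O(L^{-1})$. So (9) applies and gives $\nu=O(L^{-2})$.

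If neither of the rows $\pm Lx_j\le L^{-1}$ were in $S$, column $j$ of $C'_S$ would have squared norm at most $\theta-\frac14+O(\eta)<\mu$. Hence $|x_j|\ge s-O(\eta)$ for every $j$. Let $\sigma$ be the sign vector of $x$.

The TLS condition implies $C'^T(C'y)^+=\mu y$. Replacing $C'$ by $C$ changes the left side by $O(L\eta)$, so

$$(\Omega x)_j-(\tfrac14+\nu)x_j+L^2\sigma_j(|x_j|-s)^+=O(L^{-4}). \tag{10}$$

Therefore $(|x_j|-s)^+=O(L^{-3})$ and $x/s=\sigma+O(L^{-1})$. Multiply (10) by $\sigma_j/s$ and drop the nonnegative third term. This gives $\sigma_j(\Omega\sigma)_j\le\frac14+O(L^{-1})<1$. The left side is an integer, so it is at most zero. The last assertion follows from [ScYa91]. $\diamondsuit$

## 6 Conclusion and further work

The TLS condition of Amaral and Barahona describes the local minimizers up to arbitrarily small changes of the data. For the given data it must be completed by conditions (ii) and (iii) of Theorem 5.1. We have determined the complexity of the completed test and of the existence of a local minimizer, and the order of the largest number of strict local minimizers for each fixed $\ell$.

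The bounds of Theorem 5.6 differ by a factor $(2e)^\ell$, and we do not know the exact growth rate when $\ell$ is proportional to $m$. Theorem 5.2 allows whole rows and columns to be fixed. Arbitrary patterns of fixed entries, such as corrections that preserve the zeros of $A$, lead to sums of quotients and are not covered here.
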